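\documentclass[12pt,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{babel}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Clearing Systems with Arbitrary Input:\\ Zero Expected Regret against\\ Randomly Phased Periodic Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Wei, \c{C}etinkaya and Cline compared time-based, quantity-based and hybrid clearing policies under Poisson input, and left general inputs open. We study clearing when nothing is known about the input, not even its rate. A shipment has a fixed cost and unlimited capacity, and each order has a continuous nondecreasing delay penalty that is revealed on arrival. We construct a randomized online policy, with no parameter to tune, whose expected cost on every fixed order sequence and up to every time is at most that of every periodic policy with a uniformly random phase. For linear penalties, it guarantees the economic order quantity cost at the realized order rate with no error term, whereas deterministic policies lose a factor $\sqrt2$. For convex penalties, the comparison holds on every time window, up to the cost of two shipments. For identical linear penalties, a second policy competes with all quantity-based policies at once, up to an explicit error. The classical hybrid policy, in contrast, loses its advantage outside the Poisson model. Under renewal or Markov-modulated input, its average order delay can approach twice that of periodic dispatch at the same frequency, and the factor two is sharp.
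\end{abstract}

\newpage
\section{Introduction \& Motivation}\label{sec:intro}

In a stochastic clearing system, as introduced by Stidham \cite{Stid74}, input accumulates until it is removed all at once. Shipment consolidation is the standard example. Customer orders wait at a depot, every shipment incurs a fixed cost, and the dispatcher trades this cost against the delay of the orders. The same tradeoff governs vehicle dispatching \cite{New71} and the acknowledgment of packets in a network \cite{DGS01}.

The simplest practice is to ship every $T$ units of time. Suppose that a shipment costs $K$, that waiting costs $\omega$ per order per unit time, and that $N(t)$ orders arrive by time $t$. If the phase of the timetable is uniformly random, each order waits $T/2$ on average, whatever the arrival pattern. The best period therefore achieves the economic order quantity (EOQ) cost
\begin{equation}\label{eq:eoq}
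\inf_{T>0}\Bigl\{\frac{Kt}{T}+\frac{\omega N(t)T}{2}\Bigr\}=\sqrt{2K\omega N(t)\,t}.
\end{equation}
To choose that period, however, the dispatcher must know $N(t)$ in advance.

Policies that react to the accumulated load are meant to do better than a timetable, and under Poisson input with a known rate they do \cite{CMW14,WCC19a}. Actual order streams are bursty, seasonal and hard to forecast. It is thus natural to ask whether a policy can be guaranteed to do at least as well as the best timetable without any model of the input. One might expect a negative answer, since learning an unknown rate usually has a price, and since a policy that reacts to the input can be misled by it.

In this paper, we show that the answer is positive. For linear waiting costs, the policy is easy to state. Run a clock at speed $\omega/K$ times the expected number of waiting orders, and ship each time the clock passes one of the points $U,U+1,U+2,\dots$. Here $U$ is uniform on $(0,1)$, and the expectation is over $U$ alone. On every input and for every $t$, the expected cost of this policy is at most \eqref{eq:eoq}. Our main theorem extends this comparison to arbitrary continuous nondecreasing delay penalties, which may differ from order to order.

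Section \ref{sec:lit} reviews earlier work and lists our results. Section \ref{sec:model} describes the model and a class of policies whose cost can be calculated on any input. Section \ref{sec:switch} develops the identity on which the main theorem rests. Sections \ref{sec:TP} and \ref{sec:QP} give the comparisons with time-based and quantity-based policies, and Section \ref{sec:HP} examines the hybrid policy. Section \ref{sec:concl} concludes, and the Appendix treats commodities that can be shipped separately.

\section{Relevant Literature \& Contributions of Current Paper}\label{sec:lit}

Our starting point is the work of Wei, \c{C}etinkaya and Cline \cite{WCC19a}, which continues \cite{CMW14}. Among the policies examined there are the following:
\begin{itemize}
\item the quantity-based policy (QP) ships when $q$ orders are waiting;
\item the time-based policy (TP, called TP1 there) ships every $T$ units of time;
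\item the hybrid policy (HP, called HP1 there) ships when $q$ orders are waiting or $T$ units of time have passed since the last shipment, whichever occurs first.
\end{itemize}
Using a martingale of the Poisson process, they prove that, for a fixed expected cycle length, QP has the least average order delay ($AOD$) among renewal-type policies and HP has less $AOD$ than TP. The same rankings follow for average cost. They leave open the case of several commodities and of more general inputs, including renewal and Markov-modulated ones. Brownian inputs are treated in \cite{WCC19b}, and Markovian inputs in discrete time in \cite{BCH11,HBC20}. Lu, Ren and Liu \cite{LRL26} compare online and clairvoyant policies under Poisson inputs. In all of this work, the law of the input is known.

Arbitrary inputs have been studied under the name of TCP acknowledgment, with the clairvoyant optimum as the benchmark. The best competitive ratio is $2$ for deterministic policies \cite{DGS01} and $e/(e-1)$ for randomized ones \cite{KKR03,Sei00}; see \cite{BPU26} for more general delay costs. These ratios guarantee only a multiple of \eqref{eq:eoq}. Harada, Kawase and Sumita \cite{HKS26} combine competitive analysis with regret against a family of experts, aiming at regret that is sublinear in the offline optimum. Our benchmark class is more specific, and against it the regret is at most zero. To the best of our knowledge, it was not known that an online policy can guarantee \eqref{eq:eoq}.

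Several of our tools have earlier sources. Rounding a fractional schedule with a single uniform variable is part of the primal-dual algorithm for TCP acknowledgment presented by Buchbinder and Naor \cite{BN09}. For linear penalties, our policy differs from theirs in the speed of the clock: an order contributes less as its fractional service progresses, whereas in their algorithm it contributes more. Balancing expected costs is a familiar device in inventory theory, where it gives constant-factor guarantees \cite{LPRS07,LS13}. Choosing one action that makes the regret against every competitor nonincreasing is in the spirit of Blackwell's approachability \cite{Bla56}.

In the following summary, the competing policies have a uniformly random phase, and the input does not depend on the random choices of the policy. We construct a \emph{balanced policy} (BP) and prove the following.
\begin{itemize}
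\item For all continuous nondecreasing penalties, every input and every horizon, BP has expected cost at most that of every TP (see Theorem \ref{thm:main}).
\item For linear penalties, its advantage over the EOQ cost is given by an exact variance identity, and its cost is at most twice the clairvoyant optimum (see Theorem \ref{thm:linear}). No deterministic policy guarantees less than $\sqrt2$ times the EOQ cost (see Theorem \ref{thm:det}).
\item For convex penalties, BP is within $2K$ of the best TP on every time window (see Theorem \ref{thm:window}).
\end{itemize}
We complement these results in three directions.
\begin{itemize}
\item For identical linear penalties, a \emph{capped policy} (CP) exceeds the cost of QP by at most $\omega t/q+K$, simultaneously for all $q$, all $t$ and all inputs (see Theorem \ref{thm:QP}).
\item The ranking of HP above TP fails for some renewal inputs and some Markov-modulated Poisson inputs. In both classes, the supremum of the ratio of their $AOD$s at equal frequency is $2$ (see Theorem \ref{thm:HP}).
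\item The main theorem extends to several lanes whose frequencies must lie in a compact convex set. For linear penalties and arbitrary positive joint shipment costs, one policy is within a factor $\sqrt2$ of every cyclic schedule (see Theorems \ref{thm:lanes} and \ref{thm:joint}).
\end{itemize}

\section{Cost and Average Order Delay under Arbitrary Input}\label{sec:model}

An \emph{input} is a finite or infinite sequence of orders with arrival times $0<r_1\le r_2\le\cdots$, such that the number $N(t)$ of arrivals in $[0,t]$ is finite for all $t$. Order $j$ incurs the penalty $g_j(u)$ if it is shipped at time $u\ge r_j$. Throughout, $g_j$ is real-valued, continuous and nondecreasing on $[r_j,\infty)$, with $g_j(r_j)=0$. Penalties are \emph{linear} if $g_j(u)=\omega_j(u-r_j)$ with $\omega_j>0$, and then we write $\Omega(t)\triangleq\sum_{r_j\le t}\omega_j$. They are \emph{identical linear} if all $\omega_j$ equal $\omega$. Since penalties may differ, the model includes any number of commodities that are cleared together.

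A shipment costs $K>0$ and clears all waiting orders. An \emph{online} policy learns of order $j$, and of $g_j$, at time $r_j$. The input is fixed, and expectations refer to the randomization of the policy. Our bounds therefore hold on every sample path of any input process that is independent of this randomization.

Let $d_j$ be the shipment time of order $j$, and write $a\wedge b=\min(a,b)$ and $a^+=\max(a,0)$. The expected cost accrued by time $t$ is
\[
G(t)\triangleq\E\Bigl[K\cdot\#\{\text{shipments in }[0,t]\}+\sum_{r_j\le t}g_j(d_j\wedge t)\Bigr].
\]
We also let $AOD(t)$ be the expected total waiting time accrued by time $t$ divided by $N(t)$, and let the mean cycle length $\overline C(t)$ be $t$ divided by the expected number of shipments in $[0,t]$. As for TP1 in \cite{WCC19a}, empty shipments are charged. Omitting them from our policies can only lower their cost.

We use the stationary versions of the two benchmark policies.

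1. TP with parameter $T$ ships at times $UT,(U+1)T,\dots$, where $U$ is uniform on $(0,1)$. The delay of each order is uniform on $(0,T)$. The expected cost of the shipments in $[0,t]$ and of the orders arriving in $[0,t]$ is thus
\begin{equation}\label{eq:B}
B_T(t)\triangleq\frac{Kt}{T}+\sum_{r_j\le t}\frac1T\int_{r_j}^{r_j+T}g_j(u)\,du .
\end{equation}

2. QP with parameter $q$, for identical linear penalties, starts with a load that is uniform on $\{0,\dots,q-1\}$ and is charged like any other load. Its load then has this distribution at all times, so its expected cost in $[0,t]$ is $KN(t)/q+\omega(q-1)t/2$.

Our policies are obtained from TP by a change of time. A \emph{clock} is a nondecreasing right-continuous function $s(t)$, with $s(0)=0$, that is determined by the input up to time $t$. The associated \emph{clock policy} ships whenever the clock passes a point of $U+\mathbb Z$. The clock itself does not depend on $U$. Let $\sigma_j$ be its reading when order $j$ is admitted, before any jump that this order causes; simultaneous orders are admitted one at a time. For $t\ge r_j$, define
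\[
S_j(t)\triangleq\bigl(1-s(t)+\sigma_j\bigr)^+ .
\]
For linear penalties, let $Q(t)\triangleq\sum_{r_j\le t}\omega_jS_j(t)$. An integral with respect to $dx$ is taken over the clock readings $x\in[0,s(t)]$, with each jump traversed continuously.

\begin{lem}\label{lem:clock}
Under a clock policy, the expected number of shipments in $(a,b]$ is $s(b)-s(a)$, and $\PP(d_j>t)=S_j(t)$ for $t\geq r_j$. For linear penalties,
\begin{equation}\label{eq:exposure}
G(t)=Ks(t)+\int_0^tQ(u)\,du,\qquad 2\int Q\,dx=\Omega(t)-\sum_{r_j\le t}\omega_jS_j^2(t).
\end{equation}
\end{lem}

\begin{proof}
The expected number of points of $U+\mathbb Z$ in an interval is its length. The distance from $\sigma_j$ to the next such point is uniform on $(0,1)$, which gives $\PP(d_j>t)=S_j(t)$ and the formula for $G$. Finally,
\[
2\int_{\sigma_j}^{s(t)}(1-x+\sigma_j)^+dx=1-S_j^2(t).
\]
Multiplying by $\omega_j$ and summing gives the last identity.
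\end{proof}

Table \ref{t1} places the two benchmarks next to the guarantees proved below.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
\hline
Policy & Parameter & Expected cost on any input\\
\hline
TP & $T$ & $Kt/T+\omega N(t)T/2$\\
BP & none & $\le Kt/T+\omega N(t)T/2$ for all $T$\\
QP & $q$ & $KN(t)/q+\omega(q-1)t/2$\\
CP & none & $\le KN(t)/q+\omega(q-1)t/2+\omega t/q+K$ for all $q$\\
\hline
\end{tabular}
\caption{Expected costs for identical linear penalties.}\label{t1}
\end{table}

\section{Properties of the Cost of Switching to a Timetable}\label{sec:switch}

In this section, clocks are locally Lipschitz, and $f=s'$ denotes the speed. Fix a frequency $\varphi>0$, and imagine that after time $t$ the clock runs at the constant speed $\varphi$. By Lemma \ref{lem:clock}, the expected cost of the shipments in $[0,t]$, plus the full penalties of the orders arriving in $[0,t]$, would be
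\[
V_\varphi(t)\triangleq Ks(t)+\sum_{r_j\le t}b_j(t),
\]
where
\[
b_j(t)\triangleq\int_{r_j}^tg_j(u)f(u)1_{S_j(u)>0}\,du+\varphi\int_t^{t+S_j(t)/\varphi}g_j(u)\,du .
\]
The last term is at least $S_j(t)g_j(t)$, so that $G(t)\le V_\varphi(t)$. Define also
\[
M(t,\varphi)\triangleq\sum_{r_j\le t}\Bigl[g_j\bigl(t+S_j(t)/\varphi\bigr)-g_j(t)\Bigr].
\]
This is the penalty saved per unit by which the clock is advanced at time $t$, if it runs at speed $\varphi$ afterwards. The following lemma expresses the difference between any such clock and any TP in terms of $M$.

\begin{lem}\label{lem:identity}
For every locally Lipschitz clock, every $\varphi>0$ and every $t\ge0$,
\[
V_\varphi(t)=B_{1/\varphi}(t)+\int_0^t\bigl(f(u)-\varphi\bigr)\bigl(K-M(u,\varphi)\bigr)\,du .
\]
\end{lem}

\begin{proof}
The function $b_j$ is locally Lipschitz, and $b_j(r_j)$ is the term of order $j$ in \eqref{eq:B} with $T=1/\varphi$. While $S_j>0$, we have $S_j'=-f$ almost everywhere, and hence
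\begin{align*}
b_j'(u)&=g_j(u)f(u)+\bigl(\varphi-f(u)\bigr)g_j\bigl(u+S_j(u)/\varphi\bigr)-\varphi g_j(u)\\
&=-\bigl(f(u)-\varphi\bigr)\Bigl[g_j\bigl(u+S_j(u)/\varphi\bigr)-g_j(u)\Bigr].
\end{align*}
After $S_j$ reaches zero, both $b_j'$ and the last expression vanish. Integrate over $[r_j,t]$, sum over $j$, and add $Ks(t)=K\varphi t+\int_0^tK(f(u)-\varphi)\,du$.
\end{proof}

We call a clock \emph{balanced} if, for almost every $t$,
\begin{equation}\label{eq:balanced}
\bigl(f(t)-\varphi\bigr)\bigl(K-M(t,\varphi)\bigr)\le0\qquad\text{for all }\varphi>0 .
\end{equation}
This imposes infinitely many conditions on the single number $f(t)$. They are compatible because $M$ is nonincreasing in $\varphi$: it suffices to let $f(t)$ be the point at which $K-M(t,\cdot)$ changes sign.

\begin{lem}\label{lem:exist}
A locally Lipschitz balanced clock can be constructed online. For linear penalties it is unique, and is given by $s'(t)=Q(t)/K$.
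\end{lem}

\begin{proof}
Put $s=0$ until the first arrival. Suppose the clock has been constructed up to an arrival time $a$. We construct it on $[a,\infty)$ as if no further orders will arrive, and follow this continuation until the next arrival. The resulting clock is online.

For $t\ge a$ and $x\ge s(a)$, let $M(t,x,\varphi)$ be the value of $M(t,\varphi)$ for the orders already received when $s(t)=x$. It is jointly continuous, nonincreasing in $\varphi$, and at most $\sum_j[g_j(t+1/\varphi)-g_j(t)]$. This bound tends to zero as $\varphi\to\infty$, uniformly for $t$ in bounded sets. Therefore
\[
f^*(t,x)\triangleq\inf\{\varphi>0:M(t,x,\varphi)\le K\}
\]
is bounded for $t$ in bounded sets, uniformly in $x$. We have $M>K$ for $\varphi<f^*$ and $M\le K$ for $\varphi>f^*$. Thus $(f^*-\varphi)(K-M)\le0$ for all $\varphi>0$.

Let $s_n$ be the Euler polygon with step $1/n$ that starts at $s(a)$. That is, $s_n'(t)=f^*(t_n,s_n(t_n))$, where $t_n$ is the last grid point not exceeding $t$. These functions are nondecreasing and have a common Lipschitz constant on each bounded interval. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a nondecreasing locally Lipschitz function $s$. Along it, $s_n'\to s'$ weakly in $L^2$ on bounded intervals. For each bounded interval $I\subset[a,\infty)$ and each $\varphi>0$,
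\[
\int_I\bigl(s_n'(t)-\varphi\bigr)\bigl(K-M(t_n,s_n(t_n),\varphi)\bigr)\,dt\le0 .
\]
The second factor converges uniformly on $I$, so the inequality passes to the limit. Since $I$ is arbitrary, \eqref{eq:balanced} holds almost everywhere for all rational $\varphi$, and then for all $\varphi$ by continuity.

For linear penalties, $M(t,\varphi)=Q(t)/\varphi$, so \eqref{eq:balanced} is equivalent to $f(t)=Q(t)/K$. Between arrivals, $Q$ is a Lipschitz function of $s$, which gives uniqueness.
\end{proof}

The \emph{balanced policy} (BP) is the clock policy of a clock given by Lemma \ref{lem:exist}. It uses only $K$ and the orders received so far.

\section{Comparison with All Time-Based Policies}\label{sec:TP}

We can now prove our main result.

\begin{thm}\label{thm:main}
For every input with continuous nondecreasing penalties, BP satisfies
\[
G(t)\le V_{1/T}(t)\le B_T(t)\qquad\text{for all }t\ge0\text{ and all }T>0 .
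\]
Moreover, the advantage $B_T(t)-V_{1/T}(t)$ is nondecreasing in $t$.
\end{thm}

\begin{proof}
The first inequality holds for every locally Lipschitz clock. The other claims follow from Lemma \ref{lem:identity} with $\varphi=1/T$, since the integrand there is nonpositive by \eqref{eq:balanced}.
\end{proof}

Both $V_{1/T}(t)$ and $B_T(t)$ charge every order in full, so the advantage does not come from leaving costs unpaid at time $t$. A dispatcher who follows BP, and learns the best period only at time $t$, can switch to it and be no worse off than one who knew it from the start.

For linear penalties, the advantage can be calculated exactly. It comes from the fluctuations of the expected load.

\begin{thm}\label{thm:linear}
Let the penalties be linear and $t>r_1$. Let $\gamma(t)$ be the coefficient of variation of $Q$ over $[0,t]$, so that $1+\gamma^2(t)=t\int_0^tQ^2du\big/\bigl(\int_0^tQ\,du\bigr)^2$. Under BP,
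\begin{equation}\label{eq:variance}
G^2(t)=\frac{2Kt}{1+\gamma^2(t)}\Bigl(\Omega(t)-\sum_{r_j\le t}\omega_jS_j^2(t)\Bigr)\le2Kt\,\Omega(t).
\end{equation}
For identical linear penalties, it follows that
\[
AOD(t)\le\frac{\overline C(t)}{2\,(1+\gamma^2(t))}.
\]
Furthermore, on every finite input with linear penalties, the total expected cost of BP is at most twice that of any schedule that ships all orders.
\end{thm}

\begin{proof}
Since $Ks'=Q$, Eq. \eqref{eq:exposure} gives $G(t)=2Ks(t)=2\int_0^tQ\,du$ and
\[
\int_0^tQ^2\,du=K\int Q\,dx=\frac K2\Bigl(\Omega(t)-\sum_{r_j\le t}\omega_jS_j^2(t)\Bigr).
\]
Together, these give \eqref{eq:variance}. For identical penalties, $AOD(t)=G(t)/(2\omega N(t))$ and $\overline C(t)=2Kt/G(t)$. Their ratio is $G^2(t)/(4Kt\,\Omega(t))$, which proves the second claim.

Now consider a schedule that ships at times $u_1,\dots,u_n$, and ships order $j$ at time $d_j^*$. As $S_j\le1$,
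\[
\int_0^\infty Q\,du\le\sum_j\omega_j(d_j^*-r_j)+\sum_{k=1}^n\int_{u_k}^\infty\sum_{j:\,d_j^*=u_k}\omega_jS_j(u)\,du .
\]
The $k$-th integrand is at most $Q=Ks'$, and vanishes once $s(u)\ge s(u_k)+1$. Hence its integral is at most $K$. The right side is thus at most the cost of the schedule, while the cost of BP is twice the left side.
\end{proof}

A single period may be a weak benchmark when the order rate changes. The next result shows that BP also competes with the best period of each time window.

\begin{thm}\label{thm:window}
Suppose the penalties are also convex. Under BP, for every window $(a,b]$ and every $T>0$, the expected cost of the shipments in the window plus the expected full penalties of the orders arriving in it is at most
\[
B_T(b)-B_T(a)+2K .
\]
\end{thm}

\begin{proof}
First, we bound the penalties accrued after $b$. Let $g_j'$ be the right derivative, and let $\rho(u)=\sum_{r_j\le u}S_j(u)g_j'(u)$ be the expected rate at which penalties accrue. For $\varphi>f(u)$, convexity and \eqref{eq:balanced} give $\rho(u)/\varphi\le M(u,\varphi)\le K$. Letting $\varphi\downarrow f(u)$, we obtain $\rho\le Kf$ almost everywhere. All orders that arrived by time $b$ have been shipped once $s(u)\ge s(b)+1$. Their expected penalty after $b$ is therefore at most $K$.

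Next, let $\varphi=1/T$, and let $\widetilde M(u)$ be the part of $M(u,\varphi)$ due to orders arriving after $a$. Summing the calculation of Lemma \ref{lem:identity} over these orders only, we see that the remaining cost is at most
\[
B_T(b)-B_T(a)+\int_a^b\bigl(f(u)-\varphi\bigr)\bigl(K-\widetilde M(u)\bigr)\,du .
\]
If $f(u)<\varphi$, then $\widetilde M\le M\le K$ and the integrand is nonpositive. If $s(u)\ge s(a)+1$, then $\widetilde M=M$ and it is again nonpositive. In the remaining case it is at most $Kf(u)$, since $\widetilde M\ge0$. The integral of $Kf$ over $\{u\geq a:s(u)<s(a)+1\}$ is at most $K$.
\end{proof}

\begin{rem}
For convex penalties, BP thus costs at most $2Kn$ more than the sum of the best TP costs on any $n$ windows that partition the horizon, even if the windows are chosen in hindsight. For example, take identical linear penalties and a sequence of inputs with $N^{(k)}(u)/k\to\int_0^u\lambda$, where $\lambda$ is continuous. Letting $k\to\infty$ and then refining the partition gives
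\[
\limsup_{k\to\infty}\frac{G^{(k)}(t)}{\sqrt k}\le\int_0^t\sqrt{2K\omega\lambda(u)}\,du .
\]
This is the cost of Newell's square-root dispatching rule \cite{New71}, which requires knowledge of $\lambda$.
\end{rem}

Finally, we show that the constant in \eqref{eq:eoq} cannot be lowered, and that randomization is needed to attain it.

\begin{thm}\label{thm:det}
Let the penalties be identical linear.
\begin{itemize}
\item[(i)] If $r_j=j/\lambda$ and $t=r_N$, every policy has $G(t)\ge\sqrt{2K\omega Nt}-\omega t/2-K$. The subtracted terms are negligible as $\lambda\to\infty$ with $t$ fixed.
\item[(ii)] For every deterministic online policy and every $\varepsilon>0$, there is an input on which
\[
\limsup_{t\to\infty}\frac{G(t)}{\sqrt{2K\omega N(t)t}}\ge\sqrt2-\varepsilon .
\]
\end{itemize}
\end{thm}

\begin{proof}
(i) If there are $n$ shipments, they divide the $N$ orders into at most $n+1$ consecutive groups. A group of $k$ orders accrues waiting time at least $k(k-1)/(2\lambda)$. By convexity, the cost is at least
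\[
Kn+\frac{\omega}{2\lambda}\Bigl(\frac{N^2}{n+1}-N\Bigr)\ge\sqrt{2K\omega Nt}-K-\frac{\omega t}2 .
\]

(ii) Fix $0<\eta<K/\omega$. Put $r_1=\eta$ and $r_{j+1}=d_j+\eta$. Since the policy is deterministic, this defines a fixed input. If some order is never shipped, the input is finite and the ratio tends to infinity. Otherwise, at time $t=d_n\ge n\eta$ there have been $n$ orders and at least $n$ shipments, and the total waiting time is $t-n\eta$. Hence
\[
G(t)\ge(K-\omega\eta)n+\omega t\ge2\sqrt{(K-\omega\eta)\,\omega nt}.
\]
The claim follows by taking $\eta$ small.
\end{proof}

\section{Comparison with All Quantity-Based Policies}\label{sec:QP}

Throughout this section, penalties are identical linear. At equal frequency, QP saves $\omega/2$ per unit time over TP, because it ships at arrival instants. We now recover almost all of this saving, when loads are large, without knowing the order rate. Measuring cost in units of $K$ and time in units of $K/\omega$, we may assume $K=\omega=1$. Then $Q$ is the expected number of waiting orders.

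The \emph{capped policy} (CP) maintains a target load $z\ge1$, and advances its clock just enough to keep $Q$ at or below
\[
c(z)\triangleq\frac{z-1}2+\frac1{2z}.
\]
This is slightly more than the mean load of QP with parameter $z$. The function $c$ is convex and increasing on $[1,\infty)$, with $c(1)=1/2$ and $c'\le1/2$. We will also use
\begin{equation}\label{eq:c}
c(z)-\frac{3z}8=\frac{(z-2)^2}{8z}\ge0,\qquad c(z)-(z-1)c'(z)=\frac{2z-1}{2z^2}\ge0 .
\end{equation}
The target is tied to the history by the relations
\begin{equation}\label{eq:A}
z^2=1+\frac{2A}{t},\qquad A\triangleq\int z\,dx .
\end{equation}
Here $A$ serves as an estimate of the number of orders shipped, so that $z$ is essentially the economic order quantity. The clock is constructed as follows.
\begin{itemize}
\item Before the first arrival, $s=A=0$ and $z=1$.
\item \emph{Arrival step.} When an order is admitted at time $t$, with current target $z_0$, the clock jumps. After an advance of $y$, the target is $z_0+y/t$, in agreement with \eqref{eq:A}. The excess $Z\triangleq Q-c(z)$ starts at $1$, or at $1/2$ for the first order, and decreases strictly and continuously in $y$. The jump ends when $Z=0$.
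\item \emph{Between arrivals.} The clock keeps $Z=0$. To see that this determines it, regard $Q$ as a function of the reading $x$, and put $z(x)=c^{-1}(Q(x))$ while $Q(x)>1/2$. Then $t(x)=2A(x)/(z^2(x)-1)$ is continuous and piecewise smooth with positive derivative, and tends to infinity as $Q(x)\downarrow1/2$. The clock is the inverse of $t(x)$.
\end{itemize}

Let $Y\triangleq tz$. Differentiating $Y^2=t^2+2tA$ gives
\begin{equation}\label{eq:Y}
dY=dx+\bigl(c(z)+\tfrac12\bigr)\,dt .
\end{equation}
In particular, $Y$ is increasing, $Y\ge s$, and, by Lemma \ref{lem:clock},
\begin{equation}\label{eq:GY}
G(t)\le Y(t)-t/2 .
\end{equation}
The following lemma, which is the main step, shows that $A$ hardly exceeds the true number of orders.

\begin{lem}\label{lem:A}
Under CP, $A(t)\le N(t)+\ln(1+Y(t))$ for every input and every $t$.
\end{lem}

\begin{proof}
We may assume $t\ge r_1$. Put $P=\sum_{r_j\le t}S_j^2(t)$. Since $z=2Q+1-2Z-1/z$, Eq. \eqref{eq:exposure} gives
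\[
A=N-P+\int\Bigl(1-2Z-\frac1z\Bigr)dx .
\]
It therefore suffices to show that
\begin{equation}\label{eq:goal}
\int(1-2Z)\,dx\le P+\int\Bigl(\frac{dx}z+\frac{dY}{1+Y}\Bigr).
\end{equation}
We call the last integral, taken over a part of the history, the \emph{allowance} of that part. An admitted order is \emph{active} if $S_j>0$.

\medskip\noindent\emph{Between arrivals.} Let $n\ge Q=c(z)$ be the number of active orders. Differentiating $Q=c(z)$ gives $-n\,dx=c'(z)\,dz$, and \eqref{eq:Y} gives $t\,dz=dx-\frac12(z-1/z)\,dt$. Thus
\[
\Bigl(1+\frac{nt}{c'(z)}\Bigr)dx=\frac12\Bigl(z-\frac1z\Bigr)dt\le dY .
\]
Let $\theta=1-1/z\in(0,1)$. By \eqref{eq:c}, $nt/c'(z)\ge t(z-1)=\theta Y$. Hence
\[
\theta\,dx\le\frac{\theta\,dY}{1+\theta Y}\le\frac{dY}{1+Y}.
\]
As $Z=0$ here, the contribution of these periods to the left side of \eqref{eq:goal} is covered by their own allowance.

\medskip\noindent\emph{One arrival step.} Let $\delta_j$ be the size of the $j$-th jump. Let $n_j$ be the number of active orders just before order $j$ is admitted, and $m_j$ the number just after the jump. Then $n_1=0$. Since $Q>1/2$ after the first step, $m_j\geq 1$ and $1\le n_{j+1}\le m_j$.

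We have $\delta_j\le1/2$. Indeed, an advance of $1/2$ lowers $S_j$ by $1/2$. For $j\ge2$, it also lowers the sum over the earlier orders by $\sum_i(S_i\wedge\frac12)\ge\frac12$.

Suppose that $k=n_j+1-m_j$ orders become inactive during the jump. Let $a_1,\dots,a_k\le\delta_j$ be their values of $S$ when it starts. During the jump, $-c(z)$ is concave in $x$, and $S$ is linear for every other order. For each of the $k$ orders, the integral $a_i^2/2$ of $S$ falls short of its trapezoidal approximation by $a_i(\delta_j-a_i)/2$. The initial and final values of $Z$ now give
\[
\int_{\text{step }j}(1-2Z)\,dx\le\frac{\delta_1}2\,1_{j=1}+\sum_{i=1}^ka_i(\delta_j-a_i).
\]
Let $\alpha=\sum_ia_i$. During the jump, $Q$ falls by $\alpha+m_j\delta_j$, and this is at most $1$ because $c(z)$ increases. If $k\ge1$, the Cauchy--Schwarz inequality and maximization over $\alpha$ yield
\[
\sum_{i=1}^ka_i(\delta_j-a_i)\le\frac{\alpha(1-\alpha)}{m_j}-\frac{\alpha^2}k\le\frac{k}{4m_j(m_j+k)}=\frac14\Bigl(\frac1{m_j}-\frac1{n_j+1}\Bigr).
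\]
If $k=0$, the first and last expressions both vanish.

\medskip\noindent\emph{Summing the steps.} Using $n_{j+1}\le m_j$, we find that the $N=N(t)$ steps together contribute at most
\begin{equation}\label{eq:sum}
\frac{\delta_1}2+\frac1{4m_N}-\frac14+\sum_{j=2}^N\frac1{4n_j(n_j+1)}
\end{equation}
to the left side of \eqref{eq:goal}. We account for the positive terms in turn.

During the first step, after an advance of $y\le1/2$, we have $z=1+y/r_1$ and $Y=r_1+y$. Either $z\le2$, or $r_1<y$ and hence $Y<1$. In both cases $1/z+1/(1+Y)\ge1/2$. So the allowance of the first step covers $\delta_1/2$.

At time $t$, at most $m_N$ orders are active and $Q>1/2$. By the Cauchy--Schwarz inequality, $P\ge1/(4m_N)$, which covers the second term.

If step $j\ge2$ starts with $Y<1$, then $s<1$, all earlier orders are active, and $n_j=j-1$. The terms of these steps add up to at most $1/4$, and are cancelled by the third term of \eqref{eq:sum}.

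Finally, suppose step $j\ge2$ starts with $Y=r_jz_0\ge1$. Throughout the step, by \eqref{eq:c},
\[
z\le z_0+\frac1{2r_j}\le\frac32z_0\le4c(z_0)\le4n_j .
\]
Also, $Z$ falls from $1$ to $0$ at a rate of at most $n_j+1+1/(2r_j)$ per unit of the clock, so that
\[
\delta_j\Bigl(1+\frac1{2r_j}\Bigr)\ge\frac1{n_j+1}.
\]
Since $1/(1+Y)\ge1/(2Y)=1/(2r_jz)$, the allowance of the step is at least
\[
\frac{\delta_j}{4n_j}\Bigl(1+\frac1{2r_j}\Bigr)\ge\frac1{4n_j(n_j+1)}.
\]
This covers its term in \eqref{eq:sum}, and \eqref{eq:goal} follows.
\end{proof}

We state the resulting comparison in the original units.

\begin{thm}\label{thm:QP}
For identical linear penalties, every input, every $t\ge0$ and every $q>0$, CP satisfies
\[
G(t)\le\frac{KN(t)}q+\frac{\omega(q-1)t}2+\frac{\omega t}q+K .
\]
\end{thm}

\begin{proof}
Let $K=\omega=1$. By Lemma \ref{lem:A} and $\ln(1+Y)\le\sqrt Y$,
\[
Y^2=t^2+2tA\le t^2+2tN+2t\sqrt Y\le2t(N+t)+Y .
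\]
Hence $Y\le1+\sqrt{2t(N+t)}\le1+(N+t)/q+qt/2$. Apply \eqref{eq:GY} and restore the units.
\end{proof}

\begin{rem}
Under Poisson input with known rate $\lambda$, the least long-run average cost of an online policy is the minimum of $K\lambda/q+\omega(q-1)/2$ over positive integers $q$ (see \cite[Section 3]{LRL26}). If a minimizer $q^*$ is at least $2$, comparison with $q^*-1$ shows that this minimum is at least $\omega(q^*-1)$. Thus CP is within a factor $1+1/(q^*(q^*-1))$ of optimal in the model of \cite{WCC19a}, without knowing the rate or that the input is Poisson.
\end{rem}

\begin{rem}\label{rem:QPlower}
Against QPs, the regret cannot be bounded uniformly in $t$. Let $K=\omega=1$, and take Poisson input with rate $1$. A nonempty system accrues cost at rate at least $1$. An empty system receives orders at rate $1$, and each such order, except possibly the last, is followed by a separate shipment. Every online policy therefore has expected cost at least $t-1$. On the other hand, the better of the QPs with $q=1$ and $q=2$ has expected cost
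\[
\E\Bigl[N(t)\wedge\frac{N(t)+t}2\Bigr]=t-\frac14\E|N(t)-t| .
\]
So every online policy has worst-case regret of order at least $\sqrt t$. We do not claim that the term $\omega t/q$ in Theorem \ref{thm:QP} is best possible.
\end{rem}

\section{Comparison of HP and TP under a Fixed Mean Cycle Length}\label{sec:HP}

TP has $AOD$ equal to half its cycle length. Under Poisson input, HP does better \cite[Theorems 5.3 and 6.1]{WCC19a}. We now show that this conclusion depends on the input. A shipment triggered by the quantity limit restarts the timer, and this can leave the following shipments just ahead of the orders.

\begin{thm}\label{thm:HP}
Fix an integer $q\ge2$ and $T>0$.
\begin{itemize}
\item[(i)] On any input with distinct arrival times, the average delay of the orders shipped in the first $n$ cycles of HP is at most the average length of these cycles.
\item[(ii)] For every $\varepsilon>0$, there are a renewal input and a finite-state Markov-modulated Poisson input under which the lower limit of this average delay is almost surely at least $(1-\varepsilon)T$.
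\end{itemize}
Since no cycle is longer than $T$, in both classes the supremum of the ratio of the $AOD$ of HP to that of TP with the same mean cycle length is $2$.
\end{thm}

\begin{proof}
(i) Let cycle $i$ have load $N_i\le q$ and length $C_i\le T$. Its total waiting time is at most $N_iC_i$. One of the two limits is reached, so $(q-N_i)(T-C_i)=0$, that is, $N_iC_i=qC_i+TN_i-qT$. Writing a bar for the average over cycles, we obtain
\[
\overline{NC}=\overline N\,\overline C-(q-\overline N)(T-\overline C)\le\overline N\,\overline C .
\]
Dividing by $\overline N$ proves the claim.

(ii) Let $T=1$ and $0<p,\delta<1$. Both inputs consist of bursts. Burst $k$ has $X_k$ orders in a closed interval of length $D_k$, and is followed by a silent gap of length $H_k$. The triples $(X_k,D_k,H_k)$ are independent and identically distributed.
\begin{itemize}
\item In the renewal input, an interarrival time is $\delta$ with probability $p$, and $1+\delta$ otherwise. Then $X_k$ is geometric on $\{1,2,\dots\}$, $D_k=(X_k-1)\delta$, and $H_k=1+\delta$.
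\item In the modulated input, the chain cycles through one active state and $\lceil\delta^{-3}\rceil$ silent states. The active state has order rate $p/\delta$ and exit rate $(1-p)/\delta$. The silent states have equal exit rates and total mean duration $1+\delta$. Then $X_k$ is geometric on $\{0,1,\dots\}$, and $H_k$ has variance at most $4\delta^3$.
\end{itemize}
In both cases, the law of $X_k$ does not depend on $\delta$, and $\PP(X_k=1)/\E[X_k]=(1-p)^2$. As $\delta\to0$, we have $D_k\to0$ and $H_k\to1$ in probability, and $\PP(H_k>1)\to1$ by Chebyshev's inequality.

Fix a positive integer $L$ and $0<\eta<1$. Call burst $k>L$ \emph{late} if $X_k<q$, one of the preceding $L$ bursts has at least $q$ orders, and
\begin{equation}\label{eq:timing}
H_{k-L},\dots,H_k>1,\qquad\sum_{i=k-L}^k(D_i+H_i-1)<\eta .
\end{equation}
Suppose burst $k$ is late, and let $k-\ell$ be the last earlier burst with at least $q$ orders. HP ships during that burst. Let $u$ be the last time it does so, after which fewer than $q$ orders of that burst arrive. By \eqref{eq:timing}, burst $k-\ell+i$ lies in $(u+i,u+i+\eta)$ for $1\le i\le\ell$, and burst $k+1$ starts after $u+\ell+1$. Thus each interval $(u+i,u+i+1]$ with $0\le i\le\ell$ contains fewer than $q$ orders. The next shipments occur at $u+1,\dots,u+\ell+1$, and every order of burst $k$ waits more than $1-\eta$.

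Lateness depends on finitely many consecutive triples. By the strong law of large numbers, the long-run fraction of orders in late bursts is almost surely $\E[X_k1_{k\text{ late}}]/\E[X_k]$. As $\delta\to0$, the probability of \eqref{eq:timing} tends to $1$, and this fraction tends to
\[
\bigl(1-\PP(X_k<q)^L\bigr)\frac{\E[X_k1_{X_k<q}]}{\E[X_k]}\ge\bigl(1-\PP(X_k<q)^L\bigr)(1-p)^2 .
\]
Since $\PP(X_k<q)<1$, it remains to choose $p$ and $\eta$ small, then $L$ large, and then $\delta$ small.
\end{proof}

\section{Conclusion}\label{sec:concl}

Neither a model of the input nor an estimate of its rate is needed to do as well as periodic dispatch. For continuous nondecreasing penalties revealed on arrival, BP has expected cost at most that of every randomly phased TP, on every input and up to every time (see Theorem \ref{thm:main}). The proof rests on one identity and on the monotonicity of the marginal penalty in the frequency (see Lemmas \ref{lem:identity} and \ref{lem:exist}). For convex penalties, the comparison holds on every window up to $2K$ (see Theorem \ref{thm:window}).

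For identical linear penalties, CP matches every QP up to $\omega t/q+K$ (see Theorem \ref{thm:QP}). The advantage of HP over TP, on the other hand, does not extend to all renewal or Markov-modulated inputs (see Theorem \ref{thm:HP}).

Two questions remain open. We do not know whether a single policy can guarantee both the EOQ cost and the optimal competitive ratio $e/(e-1)$. Nor do we know whether the factor $\sqrt2$ for joint shipment costs (see Theorem \ref{thm:joint}) can be reduced without an additive term.

\appendix

\section{Appendix: The Case with Separately Shipped Commodities}\label{sec:app}

Suppose first that each order belongs to one of $m$ lanes. A shipment on lane $i$ costs $K_i\ge0$ and clears that lane only. Each lane has its own clock, and the vector of clock speeds must lie in a compact convex set $\mathcal F\subset[0,\infty)^m$ that contains a vector with all entries positive. Over any time interval, the number of shipments on a lane differs from the advance of its clock by less than one, so this is a constraint on shipment frequencies. Let $B^i_T$ and $M_i$ denote $B_T$ and $M$ for lane $i$.

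\begin{thm}\label{thm:lanes}
There are online clocks, with speed vector in $\mathcal F$ almost everywhere, whose total expected cost satisfies
\[
G(t)\le\sum_{i=1}^mB^i_{1/\varphi_i}(t)
\]
for every input with continuous nondecreasing penalties, every $t$, and every positive $\varphi\in\mathcal F$.
\end{thm}

\begin{proof}
Fix the time and the clock readings, and put $v_i(\varphi)=K_i-M_i(t,\varphi_i)$, which is nondecreasing in $\varphi_i$. We first find $f\in\mathcal F$ such that
\begin{equation}\label{eq:minty}
\langle f-\varphi,v(\varphi)\rangle\le0\qquad\text{for all positive }\varphi\in\mathcal F .
\end{equation}
This is a standard fact about monotone maps \cite{DF64}, and we include the argument. By compactness, it is enough to treat finitely many vectors $\varphi^1,\dots,\varphi^n$. Let $a_{kl}=\langle\varphi^k-\varphi^l,v(\varphi^l)\rangle$. Monotonicity gives $a_{kl}+a_{lk}\le0$, so $\sum_{k,l}y_ka_{kl}y_l\le0$ for every probability vector $y$. By the minimax theorem, some probability vector $\pi$ satisfies $\sum_k\pi_ka_{kl}\le0$ for all $l$. Then $f=\sum_k\pi_k\varphi^k$ is as required.

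Now repeat the Euler construction of Lemma \ref{lem:exist}, using such an $f$ at each grid point. The speeds are bounded because $\mathcal F$ is compact. Inequality \eqref{eq:minty} is affine in $f$ with continuous coefficients, so it passes to the limit as before. The difference quotients of the limit lie in the closed convex set $\mathcal F$, and hence so does its derivative. Summing Lemma \ref{lem:identity} over the lanes and using \eqref{eq:minty} completes the proof.
\end{proof}

\begin{rem}
Take $m=1$ and $\mathcal F=[1/T_{\max},1/T_{\min}]$. The time between successive shipments then always lies in $[T_{\min},T_{\max}]$. So the policy has a hard limit on the cycle length, as HP does, and it competes with every TP whose period lies in this range.

Alternatively, take linear penalties, $K_i=0$, and the constraint $\sum_if_i\le F$. By the Cauchy--Schwarz inequality, $f_i=FQ_i/\sum_kQ_k$ satisfies \eqref{eq:minty}. Sharing the frequency in proportion to the expected weighted loads therefore gives
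\[
G(t)\le\frac1{2F}\Bigl(\sum_i\sqrt{\Omega_i(t)}\Bigr)^2 .
\]
This is the value of the square-root allocation for known rates \cite{AW85}.
\end{rem}

Next, suppose that any nonempty set $J$ of the $m$ commodities can be cleared together at an arbitrary cost $K(J)>0$. A \emph{cyclic schedule} repeats a finite pattern of such shipments that serves every commodity, and has a uniformly random phase. As in \eqref{eq:B}, its cost for $[0,t]$ is the expected cost of the shipments in $[0,t]$ and of the orders arriving in $[0,t]$. The policy in the following proof is a form of proportional fairness, which is used in online scheduling in \cite{IKM14}.

\begin{thm}\label{thm:joint}
For linear penalties, there is a randomized online policy such that, on every input and for every $t$, $G(t)$ is at most $\sqrt2$ times the cost of every cyclic schedule.
\end{thm}

\begin{proof}
Let $L_i$ be the total weight $\omega_j$ of the orders of commodity $i$ that are actually waiting. Sums involving $L_i$ run over those $i$ with $L_i>0$. Choose rates $x_J\ge0$ that maximize
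\[
\sum_iL_i\ln f_i-\sum_JK(J)x_J,\qquad\text{where }f_i=\sum_{J\ni i}x_J .
\]
A maximizer exists because all $K(J)$ are positive. Until the loads change, ship each set $J$ according to a Poisson process with rate $x_J$. The first-order conditions are
\begin{equation}\label{eq:kkt}
\sum_{i\in J}\frac{L_i}{f_i}\le K(J),\qquad\text{with equality if }x_J>0 .
\end{equation}
Multiplying by $x_J$ and summing gives $\sum_JK(J)x_J=\sum_iL_i$. Hence $G(t)=2\,\E\int_0^t\sum_iL_i\,du$. Also, $\E\int_0^tL_if_i\,du$ is the expected weight of commodity $i$ shipped by time $t$, so it is at most $\Omega_i(t)$.

Consider a cyclic schedule with shipment cost $\kappa$ per unit time, which serves commodity $i$ with frequency $\varphi_i$. If the gaps between its services of $i$ within one cycle are $h_1,\dots,h_n$, an order of that commodity has mean delay $\sum_kh_k^2/(2\sum_kh_k)\ge1/(2\varphi_i)$. Its cost is therefore at least $\kappa t+\sum_i\Omega_i(t)/(2\varphi_i)$.

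Multiplying \eqref{eq:kkt} by the frequency with which the schedule ships $J$, and summing, gives $\sum_i\varphi_iL_i/f_i\le\kappa$. Since
\[
2L_i\le\sqrt2\,\frac{\varphi_iL_i}{f_i}+\frac{L_if_i}{\sqrt2\,\varphi_i},
\]
we conclude that
\[
G(t)\le\sqrt2\,\Bigl(\kappa t+\sum_i\frac{\Omega_i(t)}{2\varphi_i}\Bigr).\qedhere
\]
\end{proof}

\end{document}
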